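# GOOD-BEHAVIOR OF THE GRADIENT METHOD WITHOUT A RESTRICTION ON THE CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the accuracy that Cauchy's gradient method (GM) attains in floating point arithmetic. Let $A\neq0$ be a symmetric positive semidefinite $n\times n$ matrix and let $b\ne0$. A descent method (DM) for $Ax=b$ lowers the objective function $\Phi(x):=(x,Ax)-2(b,x)$ by successive line minimizations. If $A$ is definite and $\hat x:=A^{-1}b$, then $\Phi$ differs by a constant from the square of the *natural error* $\|A^{1/2}(\hat x-x)\|$. We judge an approximation $x$ by its *backward error*

$$\beta(x):=\frac{\|b-Ax\|}{\|A\|\,\|x\|},\qquad \beta(0):=\infty, \tag{1}$$

which is the least value of $\|\delta A\|/\|A\|$ for which $(A+\delta A)x=b$ (Rigal and Gaches [9]). A method is *well-behaved* if, from every initial point, it produces an iterate whose backward error is at most the machine precision $\varepsilon$ times a factor depending only on $n$.

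After earlier work of Woźniakowski [11], Bollen [2, Proposition 2] proved good-behavior of the GM for definite matrices whose condition number $\varkappa$ satisfies

$$\varepsilon\{\varkappa^{1/2}(1+C_2+C_1\varkappa^{1/2})+2(1+C_2)\}\le 1/40. \tag{2}$$

Here $C_1$ and $C_2$ measure the round-off in matrix by vector products and in inner products. Under (2), each step multiplies the squared natural error by at most $1-1/(20\varkappa)$ until $\beta(x_i)\le8\varepsilon(6+C_1)$. In [1] and [3] he treats other DM's, including the Gauss–Southwell method, again for round-off that is small relative to the conditioning. Without a condition like (2) a computed step length may even have the wrong sign. Sinha [10] recently exhibited a two-cycle of the GM with recursive residuals at $\varepsilon\varkappa=8$.

In exact arithmetic, bounds free of $\varkappa$ have been found by Dereziński, Nakatsukasa and Rebrova [5]. They prove $\beta(x_k)\le1/k$ for Richardson's iteration with $x_0=0$ and the fixed step $1/\|A\|$. They also construct a Krylov method with $\beta(x_k)=O(k^{-2})$, which is the optimal order by [4]. Their theorems do not cover Cauchy's step length, and they leave finite precision as a direction for future work.

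We show that the dependence on $\varkappa$ can be removed from the hypothesis of Bollen's theorem. We use his rounding model, without underflow or overflow and with $C_1,C_2\ge1$, and we require (2) only with $\varkappa$ replaced by $1$. Put $v:=\varepsilon C_1+30\varepsilon^2C_2^2$. For every tolerance $\eta$ with $400v\le\eta\le1$ we obtain the following.

* **Good-behavior.** For every $A$, singular or not, and every $x_0$, the GM reaches $\beta(x_i)\le\eta$. Until then *all steps but at most one* lower $\Phi$; for definite $A$ they multiply the squared natural error by at most $1-1/(2\varkappa)$. The exception does occur in IEEE arithmetic. Under (2) there is no exception and Bollen's level is reached.
* **The number of steps.** From $x_0=0$ the GM needs at most $54/\eta$ steps. For definite $A$ it also needs at most $80\varkappa\ln(1+1/(\varkappa\eta))$ steps. For $\varkappa\ge2$ the latter bound is the worst case of the GM up to an absolute constant, already in exact arithmetic.
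* **Other descent methods.** Good-behavior with at most one exceptional step extends to every DM for which the cosine of the angle between search line and computed residual is at least $\alpha>0$. Here we need $\eta\ge500v/\alpha^2$.

The algorithms are as follows.

> **Descent method (DM).** Choose $x_0$. For $i=0,1,\dots$ compute
>
> $r_i:=b-Ax_i$, and stop if $r_i=0$;
>
> a search direction $q_i\ne0$;
>
> $a_i:=(r_i,q_i)/(q_i,Aq_i)$;
>
> $x_{i+1}:=x_i+a_iq_i$.
>
> **Gradient method (GM).** Take $q_i:=r_i$.

No shift, averaging, restart or extra precision is used. One convention is needed for the algorithm to be defined: *a computed denominator that is exactly zero is replaced by any positive machine number not exceeding $\varepsilon\|A\|\|q_i\|^2$.* Before the tolerance is met, this can happen only at the exceptional step.

Section 2 treats the exact GM and gives the lower bound. The rounding model is fixed in Subsection 3.1. Subsection 3.2 contains the two basic theorems, one on the exceptional step and one on the number of the other steps. They are combined into the main results in Subsection 3.3. Section 4 discusses sharpness and scope.

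Vector norms are Euclidean, matrix norms are spectral, and $\|y\|_A:=(y,Ay)^{1/2}$. For singular $A$ we set $\varkappa:=\infty$; the system need not be consistent. We write

$$\hat r_i:=b-Ax_i,\qquad s_i:=x_{i+1}-x_i,\qquad d_i:=\Phi(x_i)-\Phi(x_{i+1}),$$

all evaluated exactly, and we often use the identity

$$\Phi(x_i+y)=\Phi(x_i)-2(\hat r_i,y)+\|y\|_A^2. \tag{3}$$

## 2. The exact gradient method

Throughout this section the arithmetic is exact, so that $r_i=\hat r_i$. The following analogue of the Richardson bound of [5] shows what one may hope for in the presence of round-off.

**THEOREM 1.** *Let $x_0=0$ and $Ab\neq0$. Then the exact GM meets no zero denominator, and every iterate $x_k$ with $k\ge1$ satisfies*

$$\beta(x_k)\le\big(1+\tfrac12k(k-1)\big)^{-1/2}<2/k. \tag{4}$$

*Proof.* We may assume $\|A\|=1$. Then $a_i\ge1$ and

$$d_i=a_i\|r_i\|^2=\|s_i\|_A^2=\|r_i\|^4/\|r_i\|_A^2.$$

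Since $(r_{i+1},r_i)=0$, we have

$$\|r_{i+1}\|^2=-(r_{i+1},As_i)\le\|r_{i+1}\|_A\,d_i^{1/2}.$$

Hence $\|r_{i+1}\|^2\le d_i$. If $r_{i+1}\ne0$, it also follows that the next denominator is positive and that $d_{i+1}\le d_i$. Thus $d_j\ge\|r_k\|^2$ for all $j<k$.

For every vector $z$, (3) and $\|s_i\|^2=a_id_i$ give

$$\|x_i-z\|^2-\|x_{i+1}-z\|^2=a_i\{\Phi(x_{i+1})-\Phi(z)+\|z-x_i\|_A^2\}. \tag{5}$$

Take $z=x_k$. The expression in braces is at least $(k-1-i)\|r_k\|^2$ for $i<k-1$, and it equals $d_{k-1}$ for $i=k-1$. Summation over $i<k$ yields (4). ∎

The decrease of the distance to later iterates, expressed by (5), is known for gradient steps of small fixed length on convex functions; see [6].

For a lower bound, take $A=\operatorname{diag}(1/\varkappa,1)$ with $\varkappa>1$, $b=(1,1)^T$ and $x_0=0$. Put $\zeta:=(\varkappa-1)/(\varkappa+1)$. By induction, $a_i=2\varkappa/(\varkappa+1)$ and $r_i=(\zeta^i,(-\zeta)^i)^T$. Therefore

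$$\|x_k\|\le\sum_{i<k}a_i\|r_i\|=\sqrt2\,\varkappa(1-\zeta^k),$$

and $\beta(x_k)\le\eta$ forces $\zeta^{-k}\ge1+1/(\varkappa\eta)$. Since $\ln(1/\zeta)\le2/(\varkappa-1)$, it forces

$$k\ge\frac{\varkappa-1}{2}\,\ln\Big(1+\frac1{\varkappa\eta}\Big). \tag{6}$$

## 3. The perturbed gradient method

From now on $x_i$, $r_i$, $q_i$ and $a_i$ denote computed quantities. The GM and the general DM are analyzed together.

### 3.1. Notations and conventions

**Rounding errors.** As in [2], underflow and overflow are disregarded, a scalar division has relative error at most $\varepsilon$, and

$$\mathrm{fl}(x\pm y)=(I+F)(x\pm y),\qquad \mathrm{fl}(ax)=(I+F')ax,\qquad \|F\|,\|F'\|\le\varepsilon, \tag{7}$$

$$\begin{aligned}\mathrm{fl}(Ax)&=(A+E)x, & \|E\|&\le\varepsilon C_1\|A\|,\\ \mathrm{fl}((x,y))&=((I+D)x,y), & \|D\|&\le\varepsilon C_2.\end{aligned} \tag{8}$$

The error matrices may change arbitrarily from one operation to the next. Our standing assumption is

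$$C_1,C_2\ge1,\qquad \varepsilon(3+C_1+3C_2)\le1/40. \tag{9}$$

The last inequality is (2) with $\varkappa$ replaced by $1$. We put

$$v:=\varepsilon C_1+30\varepsilon^2C_2^2,\qquad w:=20v. \tag{10}$$

From (9) we have

$$\varepsilon\le\tfrac1{280},\qquad \varepsilon(1+C_2)\le\tfrac1{120},\qquad \varepsilon\le v\le\varepsilon(C_1+\tfrac14C_2)\le\tfrac1{40}. \tag{11}$$

The error relations and the convention on zero denominators are preserved when $A$ and $b$ are divided by $\|A\|$ and the computed quantities are rescaled accordingly. Nothing else about the arithmetic is used. *We therefore take $\|A\|=1$ until the end of Subsection 3.2.*

**The two settings.** Define

$$\eta_*:=\begin{cases}8\varepsilon(6+C_1)&\text{if }16\varkappa v\le1,\\ 400v&\text{otherwise.}\end{cases} \tag{12}$$

In both cases $8\varepsilon(6+C_1)\le\eta_*\le400v$. We work in one of the following settings.

**(G)** The method is the GM and $\eta_*\le\eta\le1$. We put $\gamma:=1$.

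**(D)** The method is a DM whose directions satisfy

$$|(r_i,q_i)|\ge\alpha\|r_i\|\,\|q_i\| \tag{13}$$

for a fixed $\alpha\in(0,1]$, and $500v/\alpha^2\le\eta\le1$. We put $\gamma:=0.9\alpha$.

Let $N$ be the first index with $\beta(x_N)\le\eta$, and let $N:=\infty$ if there is none. For $i<N$ we have

$$\hat r_i\ne0,\qquad M_i:=\max\{\|\hat r_i\|,\|x_i\|\}\le\|\hat r_i\|/\eta. \tag{14}$$

The computed residual is $r_i=(I+F)(\hat r_i-Ex_i)$, so that

$$\|r_i-\hat r_i\|\le\varepsilon\|\hat r_i\|+\varepsilon(1+\varepsilon)C_1\|x_i\|\le\varepsilon(C_1+1.025)M_i. \tag{15}$$

**DEFINITION.** Let $\varrho_i:=\|q_i\|_A^2/\|q_i\|^2$. Step $i$, from $x_i$ to $x_{i+1}$, is *regular* if $\varrho_i\ge16v$, and *exceptional* otherwise.

This distinction belongs to the analysis only; the algorithm does not test it.

### 3.2. The basic theorems

We begin with two lemmas on a single step. In their proofs the index $i$ is omitted.

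**LEMMA 1.** *Let $t$ be a nonzero multiple of $q_i$ such that*

$$\mathrm{fl}((r_i,q_i))=(1+\lambda)(t,q_i),\qquad|\lambda|\le\varepsilon C_2,\qquad42\varepsilon\|x_i\|\le\|t\|.$$

*Then $s_i=c_ip_i$, where the scalar $c_i$ and the vector $p_i$ satisfy*

$$|c_i|\ge0.95,\qquad\|p_i-t\|\le2.01\varepsilon\|t\|+1.05\varepsilon\|x_i\|, \tag{16}$$

*and the following statements hold.*

(a) *If the step is regular, then the computed denominator is positive, $c_i>0$ and $c_i\|p_i\|_A^2\le\frac43\|p_i\|^2$.*

(b) *If the step is exceptional, then $|c_i|\ge1/w$ and $\|p_i\|_A^2\le w\|p_i\|^2$.*

*Proof.* Write the computed denominator $((I+D)q,(A+E)q)$ as $\tilde\varrho\|q\|^2$. We have $\|Aq\|\le\varrho^{1/2}\|q\|$ and $\varepsilon C_2\varrho^{1/2}\le\varrho/120+30\varepsilon^2C_2^2$. Hence

$$|\tilde\varrho-\varrho|\le\varepsilon C_2\varrho^{1/2}+(1+\varepsilon C_2)\varepsilon C_1\le(\varrho+121v)/120. \tag{17}$$

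In particular $\tilde\varrho>0$ at a regular step. If $\tilde\varrho=0$, it is replaced by a number in $(0,\varepsilon]$. The new error is at most $\max\{\varrho,\varepsilon\}$, so the final bound in (17) remains true.

Let $\varepsilon'$ be the relative error of the division. Then $aq=ct$ with $c:=(1+\lambda)(1+\varepsilon')/\tilde\varrho$. By (11), $h:=1/c$ equals $(1+\tau)\tilde\varrho$ with $|\tau|\le1/119$. Therefore

$$|h-\varrho|\le(2\varrho+121v)/119,\qquad |h|\le\tfrac{121}{119}(\varrho+v)\le1.05. \tag{18}$$

The new iterate is $(I+F)(x+(I+F')ct)$. Thus $s=cp$ with

$$p:=t+(F+F'+FF')t+hFx.$$

This proves (16), and also

$$\|p-t\|\le(2.01\varepsilon+|h|/42)\|t\|\le0.033\|t\|. \tag{19}$$

Put $\bar\varrho:=\max\{\varrho,16v\}\le1$. From (18) we get $|h|\le1.09\bar\varrho\le1.09\bar\varrho^{1/2}$. From $\varepsilon^2\le v/280$ we get $\varepsilon\le\bar\varrho^{1/2}/66$. By (19),

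$$\|p\|_A\le\|t\|_A+\|p-t\|\le\Big(1+\frac{2.01}{66}+\frac{1.09}{42}\Big)\bar\varrho^{1/2}\|t\|\le\frac{1.057}{0.967}\,\bar\varrho^{1/2}\|p\|.$$

Consequently $\|p\|_A^2\le1.2\bar\varrho\|p\|^2$. At a regular step $\bar\varrho=\varrho$, and (18) gives $h\ge0.9\varrho$; this proves (a). At an exceptional step $\bar\varrho=16v$, so $1.09\bar\varrho$ and $1.2\bar\varrho$ are both less than $w$; this proves (b). ∎

**LEMMA 2.** *Assume* (G) *or* (D)*, and let $i<N$. Then $r_i\ne0$, so that step $i$ is carried out, and Lemma 1 applies to it. If the step is regular, then*

$$d_i\ge\tfrac12\gamma^2\|\hat r_i\|^2,\qquad d_i\ge\tfrac12\gamma\|\hat r_i\|\,\|s_i\|. \tag{20}$$

*If it is exceptional, then*

$$\|s_i\|_A^2\le w\|s_i\|^2,\qquad \gamma\|\hat r_i\|\le\tfrac87w\|s_i\|,\qquad |(\hat r_i,s_i)|\ge\tfrac12\gamma\|\hat r_i\|\,\|s_i\|. \tag{21}$$

*In setting* (G) *we also have*

$$\|p_i-\hat r_i\|\le\eta M_i/8. \tag{22}$$

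*Proof.* Any vectors $p,g$ with $\|p-g\|\le\theta\|g\|$ satisfy

$$2(g,p)-\tfrac43\|p\|^2=\|g\|^2-\|p-g\|^2-\tfrac13\|p\|^2\ge\tfrac23(1+\theta)(1-2\theta)\|g\|^2. \tag{23}$$

In each setting we shall choose $t$ for Lemma 1 and find a vector $g$ such that

$$\begin{gathered}\|g\|\ge\gamma\|\hat r\|,\qquad\|p-g\|\le\tfrac18\|g\|,\\ (\hat r,p)\ge\tfrac78\|g\|^2,\qquad2(\hat r,p)-\tfrac43\|p\|^2\ge\tfrac9{16}\|g\|^2.\end{gathered} \tag{24}$$

*Setting* (G). Here $\varepsilon(6+C_1)\le\eta/8$. By (14) and (15), $\|r-\hat r\|\le\|\hat r\|/8$. Hence $r\neq0$ and $\varepsilon\|x\|\le\|\hat r\|/56\le\|r\|/49$. Lemma 1 applies with $t:=r$, and (15), (16) give

$$\|p-\hat r\|\le\varepsilon\big(C_1+1.025+2.01\cdot\tfrac98+1.05\big)M\le\eta M/8\le\|\hat r\|/8.$$

This proves (22). With $g:=\hat r$, and $\theta=1/8$ in (23), it also proves (24).

*Setting* (D). From $500v\le\alpha^2\eta\le\alpha^2$, (14) and (15) we obtain

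$$\varepsilon M\le0.002\alpha^2\|\hat r\|,\qquad\|r-\hat r\|\le0.005\alpha\|\hat r\|,\qquad\varepsilon C_2\le0.009\alpha.$$

In particular $r\ne0$. Let $g$ be the orthogonal projection of $\hat r$ on the line spanned by $q$, and put $t:=\mathrm{fl}((r,q))\,q/\|q\|^2$. By (13) and (8),

$$\|g\|\ge\alpha\|r\|-\|r-\hat r\|\ge0.99\alpha\|\hat r\|,$$

$$\|t-g\|\le\|r-\hat r\|+\varepsilon C_2\|r\|\le0.02\|g\|.$$

Thus $0.97\alpha\|\hat r\|\le\|t\|\le1.02M$, and Lemma 1 applies with $\lambda=0$. It gives

$$\|p-t\|\le3.11\varepsilon M\le0.007\|g\|^2/\|\hat r\|.$$

As $\|g\|\le\|\hat r\|$, we get $\|p-g\|\le0.03\|g\|$. Since $\hat r-g$ is orthogonal to $t$,

$$|(\hat r,p)-(g,p)|=|(\hat r-g,p-t)|\le0.007\|g\|^2.$$

Hence $(\hat r,p)\ge0.96\|g\|^2$. Moreover, (23) with $\theta=0.03$ gives $2(\hat r,p)-\frac43\|p\|^2\ge0.63\|g\|^2$. So (24) holds again.

Now let the step be regular. By (3) and Lemma 1(a),

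$$d=2c(\hat r,p)-c^2\|p\|_A^2\ge c\{2(\hat r,p)-\tfrac43\|p\|^2\}. \tag{25}$$

Thus $d\ge\frac9{16}c\|g\|^2$. Since $c\ge0.95$ and $\|s\|\le\frac98c\|g\|$, we obtain (20).

If the step is exceptional, Lemma 1(b) gives the first inequality in (21). Together with (24) it gives $\|s\|\ge\frac78\|g\|/w$ and $|(\hat r,s)|\ge\frac79\|g\|\|s\|$, which imply the other two. ∎

An exceptional step may go uphill, and we have no upper bound for its length. By (21), however, it is much longer than the current iterate and lies in a direction of small curvature. A long vector of this kind favors a small backward error, as in inverse iteration (cf. Peters and Wilkinson [8]). The step itself need not reach the tolerance, since $\|As_i\|$ may be of order $w^{1/2}\|s_i\|$. The first basic theorem shows that the subsequent steps remove this residual while the iterates remain long.

**THEOREM 2.** *Assume* (G) *or* (D)*. At most one step with index less than $N$ is exceptional. If there is such a step, with index $m$, then $16\varkappa v>1$ and*

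$$N\le m+2/\eta. \tag{26}$$

*Proof.* Let $m<N$ be the index of the first exceptional step. Then $1/\varkappa\le\varrho_m<16v$. Hence $\gamma^2\eta\ge20w$ in both settings. Put $S:=\|s_m\|$ and $W:=w/\gamma$, so that $w\le W\le\gamma\eta/20$. By (14) and (21), $S>0$ and

$$\|\hat r_m\|\le\tfrac87WS,\qquad\|x_m\|\le\|\hat r_m\|/\eta\le\tfrac2{35}S. \tag{27}$$

For an integer $j$ with $m<j\le N$ define

$$y_j:=x_j-x_m,\qquad \ell_j:=\sum_{m<i<j}\|s_i\|,\qquad\Delta_j:=\sum_{m<i<j}d_i.$$

Apply (3) at $x_m$ with $y=s_m$ and with $y=y_j$, and subtract. This gives

$$\Delta_j+\|y_j\|_A^2=\|s_m\|_A^2+2(\hat r_m,x_j-x_{m+1})\le wS^2+\tfrac{16}7WS\ell_j. \tag{28}$$

We prove by induction that, for $m<i<N$, step $i$ is regular and $\|x_i\|\ge S/2$. Suppose this is true for $m<i<j$; for $j=m+1$ there is nothing to suppose. For these $i$ we have $\|\hat r_i\|\ge\eta S/2$, so the second inequality of (20) gives $\Delta_j\ge5WS\ell_j$. Substitution in (28) yields

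$$\tfrac{19}{35}\Delta_j+\|y_j\|_A^2\le wS^2. \tag{29}$$

It follows that $\ell_j\le\Delta_j/(5WS)\le\frac7{19}S$, and therefore

$$\|x_j\|\ge S-\|x_m\|-\ell_j\ge\big(1-\tfrac2{35}-\tfrac7{19}\big)S>S/2.$$

Suppose that $j<N$ and that step $j$ is exceptional. Since $\hat r_j=\hat r_m-Ay_j$, the relations (14), (21), (27) and (29) give

$$5WS\le\tfrac12\gamma\|\hat r_j\|\le\frac{|(\hat r_j,s_j)|}{\|s_j\|}\le\|\hat r_m\|+\|y_j\|_A\frac{\|s_j\|_A}{\|s_j\|}\le\tfrac87WS+wS\le\tfrac{15}7WS.$$

This is impossible, and the induction is complete. In particular (29) holds for every integer $j$ with $m<j\le N$.

Finally, the first inequality of (20) gives

$$d_i\ge\tfrac18\gamma^2\eta^2S^2\ge\tfrac52\eta wS^2\qquad(m<i<N).$$

By (29), $j-m-1\le14/(19\eta)$ for all these $j$. Hence $N$ is finite, and (26) follows because $\eta\le1$. ∎

It remains to count the steps before the exceptional one. From now on $m$ denotes its index, and $m:=N$ if there is none. Thus (14) and (20) hold for every $i<m$. Put

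$$K:=\min\{\varkappa,1/\eta\},\qquad\omega:=1+2\|A\|\,\|x_0\|/\|b\|. \tag{30}$$

We compare the iterates with $z:=(A+\mu I)^{-1}b$, where either $\mu=\eta$, or $\mu=0$ and $A$ is definite. Shifted systems are used in [5] to design solvers; here $z$ occurs only in the proofs. Write

$$Z:=\|z\|,\qquad R:=Z+\|x_0\|,\qquad e_i:=\Phi(x_i)-\Phi(z).$$

Since $Z\ge\|b\|/2$, we have $R\le\omega Z$. The numbers $e_i$ decrease up to the index $m$ and may become negative. From $b-Az=\mu z$ we get

$$\hat r_i=\mu z-A(x_i-z),\qquad e_i=\|x_i-z\|_A^2-2\mu(z,x_i-z). \tag{31}$$

The next lemma carries the usual $1/k$ estimate for gradient steps (cf. [7]) over to the perturbed GM. Its main point is a substitute for (5).

**LEMMA 3.** *Assume* (G) *and let $k:=\lfloor K\rfloor\le m$. Then $e_k\le8R^2/K$.*

*Proof.* Suppose not. Then $e_i>8R^2/K\ge8\eta R^2$ for all $i\le k$. We show by induction that $\|x_i-z\|\le R$ for these $i$. This is clear for $i=0$. If it holds for some $i<k$, then (31) gives $M_i\le2R$ and

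$$(\hat r_i,z-x_i)=e_i+\mu(z,x_i-z)\ge e_i-\eta R^2\ge\tfrac78e_i.$$

Together with (22) this yields

$$\|\hat r_i\|\ge\frac{7e_i}{8R}\ge7\eta R,\qquad\|p_i-\hat r_i\|\le\frac{\eta R}4\le\frac{\|\hat r_i\|}{28}. \tag{32}$$

Use (25), then (23) with $g=\hat r_i$ and $\theta=1/28$, and note that $\|p_i\|\le(1+\theta)\|\hat r_i\|$. Since $d_i=e_i-e_{i+1}\le e_i$, we find

$$c_i\|p_i\|^2\le\frac{3(1+\theta)}{2(1-2\theta)}\,d_i\le\tfrac{87}{52}e_i.$$

On the other hand,

$$2(p_i,z-x_i)\ge\tfrac74e_i-\tfrac12\eta R^2\ge\tfrac{27}{16}e_i.$$

As $87/52<27/16$, it follows that

$$\|x_{i+1}-z\|^2-\|x_i-z\|^2=c_i\{c_i\|p_i\|^2-2(p_i,z-x_i)\}\le0.$$

This completes the induction, so (32) holds for all $i<k$.

Now (20) gives $d_i\ge e_i^2/(3R^2)$, whence $1/e_{i+1}-1/e_i\ge1/(3R^2)$. Thus $e_k\le3R^2/k\le6R^2/K$, a contradiction. ∎

**LEMMA 4.** *Assume* (G) *or* (D)*, and take $\mu=\eta$. If $e_k\le B\eta Z^2$ for some integer $k\le m$ and some $B\ge1$, then*

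$$m\le k+\frac{17+16\ln B}{\gamma^2\eta}. \tag{33}$$

*Proof.* We divide the indices $k\le i<m$ into two consecutive groups.

The first group consists of those with $e_i>\eta Z^2$. For them, (3) and (14) give

$$e_i\le2\|\hat r_i\|(Z+\|x_i\|)\le2\|\hat r_i\|(e_i/\eta)^{1/2}+2\|\hat r_i\|^2/\eta.$$

Since $2/\sqrt8+2/8<1$, this forces $\|\hat r_i\|^2\ge\eta e_i/8$. By (20), $e_{i+1}\le(1-\gamma^2\eta/16)e_i$. The first group therefore has at most $1+16(\ln B)/(\gamma^2\eta)$ members.

Put $G_i:=2\eta Z^2-e_i$ and $\xi_i:=\gamma^2G_i/(8Z^2)$. In the second group $G_i\ge\eta Z^2$, and by (31) and (14),

$$G_i+\|x_i-z\|_A^2=2\eta(z,x_i)\le2Z\|\hat r_i\|. \tag{34}$$

Using (31) once more, we obtain

$$\|\hat r_i\|\le\eta Z+\|x_i-z\|_A\le Z+(2Z\|\hat r_i\|)^{1/2}\le2Z+\tfrac12\|\hat r_i\|.$$

Hence $\|\hat r_i\|\le4Z$, and (34) shows that $\gamma^2\eta/8\le\xi_i\le1$.

Furthermore, (20) and (34) give $G_{i+1}-G_i=d_i\ge\gamma^2G_i^2/(8Z^2)$, that is, $\xi_{i+1}\ge\xi_i+\xi_i^2$. Consequently

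$$0<\frac1{\xi_{i+1}}\le\frac1{\xi_i}-\frac1{1+\xi_i}\le\frac1{\xi_i}-\frac12.$$

At the beginning of the second group $1/\xi_i\le8/(\gamma^2\eta)$. So this group has at most $16/(\gamma^2\eta)$ members. Adding the two counts gives (33). ∎

**THEOREM 3.** *In setting* (G),

$$m\le K\Big(52+32\ln\omega+4\ln\frac1{K\eta}\Big). \tag{35}$$

*In setting* (D),

$$m\le\frac{17+16\ln(3\omega^2/\eta)}{\gamma^2\eta}. \tag{36}$$

*Proof.* In setting (D) take $\mu=\eta$. By (31), $e_0\le3R^2$. Lemma 4 with $k=0$ and $B=3\omega^2/\eta$ gives (36).

In setting (G) put $k:=\lfloor K\rfloor$. We may assume $k\le m$, since otherwise (35) is trivial.

If $K=1/\eta$, take $\mu=\eta$. By Lemma 3 we can use Lemma 4 with $B=8\omega^2$. Since $18+16\ln8<52$, this proves (35).

If $K=\varkappa<1/\eta$, take $\mu=0$. Then $z=\hat x$ and

$$0\le e_i=\|\hat x-x_i\|_A^2\le\varkappa\|\hat r_i\|^2.$$

By (20), $e_{i+1}\le(1-1/(2\varkappa))e_i$ for $i<m$. Lemma 3 gives $e_k\le8\omega^2Z^2/\varkappa$. Hence at most

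$$1+2\varkappa\ln\frac{32\omega^2}{(\varkappa\eta)^2}$$

of the indices $k\le i<m$ satisfy $e_i>\varkappa\eta^2Z^2/4$.

For each remaining index, $\|x_i-z\|^2\le\varkappa e_i\le Z^2/4$. Thus $\|x_i\|\ge Z/2$, and (14), (20) give $d_i\ge\eta^2Z^2/8$. Since the $e_i$ stay nonnegative, there are at most $2\varkappa$ such indices. Altogether

$$m\le\varkappa\Big(11+4\ln\frac{\omega}{\varkappa\eta}\Big),$$

which implies (35). ∎

### 3.3. Good-behavior for every condition number

We drop the normalization $\|A\|=1$ and state the main result. The quantities $v$, $\eta_*$, $K$ and $\omega$ are defined in (10), (12) and (30).

**PROPOSITION 1.** *Let $A\ne0$ be symmetric positive semidefinite, let $b\ne0$, and let $x_0$ be any machine vector. Perform the GM in the arithmetic* (7)–(9)*, with the convention of Section 1 on zero denominators. Let $\eta_*\le\eta\le1$; this holds for every $A$ if $400v\le\eta\le1$. Then there is a first index $N$ such that*

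$$\|b-Ax_N\|\le\eta\|A\|\,\|x_N\|,$$

*and the following statements hold.*

(i) *For all $i<N$, with at most one exception,*

$$\Phi(x_{i+1})\le\Phi(x_i)-\frac{\|b-Ax_i\|^2}{2\|A\|}$$

*and, if $A$ is definite,*

$$\frac{\|A^{1/2}(\hat x-x_{i+1})\|^2}{\|A^{1/2}(\hat x-x_i)\|^2}\le1-\frac1{2\varkappa}. \tag{37}$$

*There is no exception, and no zero denominator before step $N$, if $16\varkappa v\le1$.*

(ii) *The number of steps satisfies*

$$N\le K\Big(54+32\ln\omega+4\ln\frac1{K\eta}\Big). \tag{38}$$

(iii) *If $x_0=0$, then $N\le54/\eta$. If in addition $A$ is definite, then*

$$N\le80\,\varkappa\ln\Big(1+\frac1{\varkappa\eta}\Big). \tag{39}$$

*Proof.* If there is no exceptional step, then $N=m$. If there is one, Theorem 2 gives $16\varkappa v>1$. Then $\eta\ge400v>1/\varkappa$, so $K=1/\eta$ and $N\le m+2K$. In either case (35) shows that $N$ is finite and satisfies (38).

Statement (i) follows from Theorem 2, Lemma 1(a) and (20), together with the inequality $\|\hat x-x_i\|_A^2\le\|A^{-1}\|\|\hat r_i\|^2$ for definite $A$.

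For $x_0=0$ we have $\omega=1$. The function $t(54+4\ln(1/t))$ increases on $(0,1]$, so (38) gives $N\le54/\eta$. To obtain (39), put $T:=1/(\varkappa\eta)$. The right-hand side of (38) equals $54\varkappa T$ if $T\le1$, and $\varkappa(54+4\ln T)$ if $T\ge1$. In both ranges it is at most $80\varkappa\ln(1+T)$. ∎

By (11), $400v\le\varepsilon(400C_1+100C_2)$. Thus, under (9) and $400v\le1$, the GM is well-behaved on all positive semidefinite systems. Neither condition involves $\varkappa$.

If Bollen's condition (2) holds, then

$$\varkappa v\le\varepsilon C_1\varkappa+\tfrac34\varepsilon C_2\varkappa^{1/2}\le1/40.$$

So $\eta_*=8\varepsilon(6+C_1)$ and (37) has no exception. For $C_1,C_2\ge1$, Proposition 1 therefore contains [2, Proposition 2].

For general directions we have the following result.

**PROPOSITION 2.** *Let $A$, $b$, $x_0$, the arithmetic and the convention on zero denominators be as in Proposition 1. Perform any DM whose directions satisfy* (13)*, and let $500v/\alpha^2\le\eta\le1$. Then there is a first index $N$ with $\beta(x_N)\le\eta$, and*

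$$N\le\frac{20}{\alpha^2\eta}\,\ln\frac{10\omega^2}{\eta}. \tag{40}$$

*With at most one exception, every step $i<N$ lowers $\Phi$ and, if $A$ is definite, multiplies the squared natural error by at most $1-2\alpha^2/(5\varkappa)$.*

*Proof.* By (26) and (36),

$$N\le\frac{19+16\ln(3\omega^2/\eta)}{\gamma^2\eta}.$$

Since $19+16\ln3<16\ln10$ and $\gamma^2=0.81\alpha^2$, this gives (40). The last assertion follows from Theorem 2 and (20), as in Proposition 1. ∎

For example, the Gauss–Southwell method takes for $q_i$ the coordinate vector belonging to a component of $r_i$ of largest modulus. It satisfies (13) with $\alpha=n^{-1/2}$. If $500nv\le1$, it reaches the level $500nv$ for every condition number.

## 4. Final remarks

**1.** Exact arithmetic is an instance of the model (7), (8). Hence (6) shows that, for $\varkappa\ge2$, the bound (39) cannot be improved by more than an absolute factor. Letting $\varkappa\to\infty$ shows the same for $54/\eta$.

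The attainable level is also of the right order in this model. If $\beta(x_0)=\varepsilon C_1$, then (8) permits $\mathrm{fl}(Ax_0)=b$, and the method stops at $x_0$. So $\eta_*$ is optimal up to an absolute factor whenever $\varepsilon C_2^2\le C_1$. We have not tried to optimize the numerical constants.

**2.** The exception in Proposition 1(i) cannot be dropped. Use IEEE double precision with rounding to nearest, ties to even, and with products rounded before they are added. Put $\delta:=2^{-52}$ and

$$A=\begin{pmatrix}\frac32+6\delta&\frac32+2\delta\\[2pt] \frac32+2\delta&\frac32-\delta\end{pmatrix},\qquad b=\begin{pmatrix}\frac32\\[2pt]-\frac32\end{pmatrix},\qquad x_0=0.$$

The matrix is definite, since $\det A=\frac32\delta-10\delta^2>0$. The products $\frac94+9\delta$, $\frac94+3\delta$ and $\frac94-\frac32\delta$ are rounded to $\frac94+8\delta$, $\frac94+4\delta$ and $\frac94-2\delta$. Hence $\mathrm{fl}(Ab)=(4\delta,6\delta)^T$, and the computed denominator is $-3\delta$. We get $x_1=-\frac{3}{2\delta}b$ and $\Phi(x_1)>0=\Phi(x_0)$. Thus the natural error increases at a step that starts with infinite backward error.

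With the same $b$ and $x_0$, the definite matrix with rows $(1,\,1+\delta)$ and $(1+\delta,\,1+3\delta)$ gives $\mathrm{fl}(Ab)=(-2\delta,-2\delta)^T$. The computed denominator is then zero, so some convention for that case is unavoidable.

**3.** As in [2], good-behavior concerns one iterate, and later iterates may be worse. Let $A=\operatorname{diag}(1/\varkappa,1)$ and $x_i=\hat x$. The model permits a computed residual of norm $\varepsilon C_1\|\hat x\|$ parallel to $(\varkappa^{1/2},1)^T$. An otherwise exact GM step then gives $\|\hat r_{i+1}\|\ge\frac12\varkappa^{1/2}\varepsilon C_1\|\hat x\|$.

One should therefore stop, for instance when $\|r_i\|\le2\eta\|A\|\|x_i\|$. By (15), in the situation of either proposition this inequality holds at the latest for $i=N$. Whenever it holds, $\beta(x_i)\le3\eta$.

**4.** The proofs do not require $A$ to be a machine matrix. Suppose that the stored matrix $\tilde A$ satisfies $\|\tilde A-A\|\le\varepsilon C_0\|A\|$ for a positive semidefinite $A$. Products computed with $\tilde A$ then satisfy (8) for $A$, with $C_1$ replaced by $C_0+C_1(1+\varepsilon C_0)$. With this constant in their hypotheses, both propositions cover matrices that have become indefinite through being stored.

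**5.** The residual is recomputed at every step, and we make no claim for recursively updated residuals. In the two-cycle of Sinha [10], the residuals have norm $\sqrt2$, the iterates have norm at least $8/\varepsilon$, and $\|A\|=1$. That cycle thus lies below the level $\eta_*$. Finally, only Lemma 3 relies on the search direction being the residual. We do not know whether the factor $\ln(1/\eta)$ in (40) is necessary for general directions.
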